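# Minimal Jump Rates for Input-to-State Stabilization of Hybrid Systems with Constant Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how rarely the state of a time-delay system may jump if the jumps are to make it input-to-state stable. We fix finitely many constant delays, the longest equal to one, and consider all flows with linear growth constant $L\ge1$. The least average jump rate that suffices for this class is determined, up to constant factors in the rate and in $L$, by an explicit formula involving rational approximations of the delays. The upper bound uses periodic resets that need no model of the flow. The lower bound holds for arbitrary jump times and jump values. The minimal rate is always $o(L)$, and it has exact order $L^{1-1/d}$ for badly approximable delays of rational rank $d\ge2$. It vanishes for every $L$ exactly when the delays are commensurate or have superexponentially accurate rational approximations. In contrast, a flow that reads its whole history can require a rate of at least $L/2-1$.

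## I. Introduction

A hybrid system can be stable even when its flow is unstable, provided that its jumps contract the state often enough [1]. Without delays, the balance is given by the reverse average dwell-time condition [2]. If a Lyapunov function grows at rate $L$ during flow and is multiplied by $\mu$ every $h$ time units, then $\ln\mu+Lh<0$ gives input-to-state stability (ISS). Sufficiently strong jumps may therefore be arbitrarily rare.

Memory changes this picture, because a jump acts on the current state and leaves the stored history in place. Liu and Teel developed a framework for hybrid systems with memory [3], [4], within which Ren and Xiong gave Razumikhin-type and Krasovskii-type conditions for ISS [5]. Their Krasovskii-type condition for stabilizing jumps [5, Theorem 7] is
$$\ln\mu+h\big(\lambda_1+\lambda_2\mu^{-N_0}e^{\Delta+1}\big)<0 .$$
Here $\lambda_1,\lambda_2\ge0$ weight the current and delayed terms, $N_0\ge1$, and $\Delta$ is the memory size. This forces $1/h>e\lambda_2$, however small $\mu$ is. It is natural to ask how much of this restriction belongs to the method and how much to the system.

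Many sufficient conditions for impulsive time-delay systems are available; see [6]–[10]. Necessary and sufficient Lyapunov conditions are known for a given linear flow and jump map [11]. The closest precursor of our construction is due to Briat [12, Section 4.2]. For linear positive systems with one constant delay, he observed that timer-dependent scalings become available when the jump sequence repeats with the delay as its period. Rational dependence between delays is also known to matter in linear delay-independent stability [13]. We know of no earlier lower bound on the jump rate that covers all jump laws, and of no sublinear upper bound for incommensurate delays.

In this paper, we study the least average jump rate $R(L)$ that suffices for all flows with given constant delays and growth constant $L$. There are three contributions. First, we construct stabilizing schedules from periods that almost divide every delay. Second, we prove a matching lower bound, even for controllers that know the flow and choose all jump times and values freely. Together these results give
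$$c\,\Phi(cL)\le R(L)\le\Phi(CL),\qquad L\ge1,$$
for every finite set of delays, where $\Phi$ is the arithmetic function defined in (2). Third, we evaluate this formula. For example, with one delay the average jump rate can be arbitrarily small, whereas with the delays $1/\sqrt2$ and $1$ the minimal rate has order $\sqrt L$. These are worst-case statements, and a particular flow may need fewer jumps. Two examples close the paper.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $|x|_{\mathcal W}$ for the distance from $x$ to a closed set $\mathcal W$. For $y\in\mathbb R$, let $y^+:=\max\{y,0\}$ and $\|y\|_{\mathbb Z}:=\operatorname{dist}(y,\mathbb Z)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, and $V^\circ$ is the Clarke directional derivative. Inputs are measurable and locally bounded, with $\|u\|_t:=\sup_{[0,t]}|u|$.

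### A. Hybrid Systems with Constant Delays

Fix $0=r_0<r_1<\dots<r_m=1$. The normalization $r_m=1$ is a choice of time unit. Consider the flow
$$\dot x(t)=f\big(x(t),x(t-r_1),\dots,x(t-r_m),u(t)\big),\qquad x(t)\in\mathbb R^n,\tag{1}$$
where $f$ is continuous.

A *trajectory* is a right-continuous, piecewise continuous function on $[-1,\infty)$, together with jump times $0<t_1<t_2<\cdots$ that have no finite accumulation point. For $t\ge0$ it is locally absolutely continuous between jumps and satisfies the flow equation almost everywhere. Its restriction to $[-1,0]$ is the initial history. Simultaneous jumps are counted once, which only strengthens the lower bounds below. Put
$$J(T):=\#\{j:t_j\le T\},\qquad \rho(x):=\liminf_{T\to\infty}J(T)/T .$$
We call $\rho(x)$ the *jump rate*.

A *jump law* is any rule that selects the times $t_j$ and the values $x(t_j)$ and produces a trajectory for every history and input. It need not be causal. A *reset* is the jump $x(t_j)=0$. A *periodic schedule* repeats a fixed finite pattern of jump times.

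**Definition 1.** The set $\mathcal W$ is *ISS* under a jump law if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all its trajectories satisfy
$$|x(t)|_{\mathcal W}\le\max\Big\{\beta\big(\sup_{[-1,0]}|x|_{\mathcal W},t\big),\ \gamma(\|u\|_t)\Big\},\qquad t\ge0 .$$

**Remark 1.** A periodic schedule can be generated by a timer and a finite counter, which gives a hybrid system with memory of the form studied in [3]–[5]. If the schedule has rate $\rho$, then $|J(t)-\rho t|$ is bounded, as the dwell-time conditions of [5] require. Decay in $t$ is then equivalent to decay in hybrid time $t+j$. □

Let $\mathfrak F(L)$ be the class of continuous maps $f$, in all dimensions, such that
$$|f(y_0,\dots,y_m,u)|\le L\max_{0\le i\le m}|y_i|+|u| .$$

**Definition 2.** The *minimal jump rate* $R(L)$ is the infimum of all $\rho$ with the following property: each $f\in\mathfrak F(L)$ has a jump law under which the origin is ISS and every trajectory has jump rate at most $\rho$.

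### B. The Arithmetic Cost of the Delays

The *rational rank* $d$ is the dimension of the span of $r_1,\dots,r_m$ over $\mathbb Q$. The delays are *commensurate* if $d=1$. Define
$$\varepsilon(0):=1,\qquad \varepsilon(q):=\frac1q\max_{1\le i\le m}\|qr_i\|_{\mathbb Z}\quad(q=1,2,\dots).$$
Thus $\varepsilon(q)\le1/(2q)$ is the error made in rounding the delays to multiples of $1/q$. Let $\psi(y):=y+\ln y$, with $\psi(0):=-\infty$, and put
$$\Phi(L):=\inf\Big\{\sum_q p_q\,q\ :\ \sum_q p_q\,\psi\big(L\varepsilon(q)\big)<0\Big\}.\tag{2}$$
The infimum is over finitely supported probability vectors $p$ on $\{0,1,2,\dots\}$, and the sums run over the support. In our construction, $p_q$ is the fraction of time spent jumping about $q$ times per unit time, and $\psi$ bounds the resulting growth exponent.

## III. ISS with Resonant Jumps

In this section we derive sufficient conditions, first for equally spaced jumps and then for mixed schedules. They use a locally Lipschitz $V:\mathbb R^n\to\mathbb R_{\ge0}$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\sigma\in\mathcal K$, and constants $L>0$ and $\mu\in[0,1]$ such that:

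- **(A.1)** $\alpha_1(|y|_{\mathcal W})\le V(y)\le\alpha_2(|y|_{\mathcal W})$ for all $y$;
- **(A.2)** $V^\circ(y_0,f(y_0,\dots,y_m,u))\le L\max_{0\le i\le m}V(y_i)+\sigma(|u|)$ for all arguments;
- **(A.3)** $V(x(t_j))\le\mu V(x(t_j^-))+\sigma(|u(t_j)|)$ at every jump.

For $f\in\mathfrak F(L)$ with resets, these hold with $V=|\cdot|$, $\mathcal W=\{0\}$ and any $\mu$. Write $v(t):=V(x(t))$ and $\bar V(t):=\sup_{[t-1,t]}v$.

### A. Razumikhin-type Stability Conditions

Let $w$ be a nonnegative function on $[-1,T]$ with the regularity of a trajectory and the same jump times as $x$. Call $w$ an *$s$-supersolution* if, for almost all $t\in[0,T]$ and all $t_j\le T$,
$$\dot w(t)\ge L\max_{0\le i\le m}w(t-r_i)+s,\qquad w(t_j)\ge\mu w(t_j^-)+s .$$
The sum of a $0$-supersolution and an $s$-supersolution is an $s$-supersolution.

**Lemma 1.** *Assume (A.2)–(A.3), and let $s\ge\sigma(\|u\|_T)$. An $s$-supersolution that dominates $v$ on $[-1,0]$ dominates it on $[-1,T]$.*

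*Proof.* Let $D(t):=\sup_{[-1,t]}(v-w)^+$. During flow, $\dot v-\dot w\le LD$ almost everywhere. At jumps, $(v-w)^+$ does not increase. Hence $D(t)\le L\int_0^tD$, and Gronwall's inequality gives $D=0$. ∎

For any jump times, the function
$$w_1(t):=s\,(t+J(t))e^{Lt},$$
extended by zero to $t<0$, is an $s$-supersolution. Adding the $0$-supersolution $\bar V(0)e^{Lt^+}$ and applying Lemma 1 gives
$$\bar V(t)\le e^{Lt}\bar V(0)+w_1(t),\qquad 0\le t\le T.\tag{3}$$
A much better estimate holds when the jump period fits the delays.

**Definition 3.** A period $h>0$ is *$\delta$-resonant* if there are integers $b_i$ with $0\le b_ih-r_i\le\delta$ for $i=1,\dots,m$.

**Lemma 2.** *Let $t_j=jh$, where $h$ is $\delta$-resonant, and let $\tau(t):=t-h\lfloor t/h\rfloor$ for $t\in\mathbb R$. Suppose that $\kappa>0$ and $\lambda\in\mathbb R$ satisfy*
$$\kappa+\lambda\ge L\max\{1,e^{\kappa\delta-\lambda r_1},\dots,e^{\kappa\delta-\lambda r_m}\},\qquad \mu\le e^{-\kappa h}.\tag{4}$$
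*Then $w_0(t):=\bar V(0)e^{|\lambda|+\lambda t+\kappa\tau(t)}$ is a $0$-supersolution that dominates $v$ on $[-1,0]$.*

*Proof.* The timer $\tau$ is $h$-periodic, has slope one, and jumps only downward. Therefore
$$\tau(t-r_i)=\tau(t+b_ih-r_i)\le\tau(t)+\delta.\tag{5}$$
It follows that $w_0(t-r_i)\le e^{\kappa\delta-\lambda r_i}w_0(t)$. Moreover, $\dot w_0=(\kappa+\lambda)w_0$ and $w_0(t_j)=e^{-\kappa h}w_0(t_j^-)$, so (4) gives both supersolution inequalities. Finally, $w_0\ge\bar V(0)$ on $[-1,0]$. ∎

**Theorem 1.** *Assume (A.1)–(A.3), with $t_j=jh$ and $h$ $\delta$-resonant. Suppose that some $\kappa>0$ satisfies*
$$Le^{\kappa\delta}<\kappa,\qquad \mu e^{\kappa h}<1.\tag{6}$$
*Then $\mathcal W$ is ISS. More precisely, for some $\lambda<0$,*
$$v(t)\le e^{\kappa h}\big(e^{\lambda(t-1)}\bar V(0)+A_0\,\sigma(\|u\|_t)\big),\tag{7}$$
*where $A_0:=\max\{(\kappa-Le^{\kappa\delta})^{-1},(1-\mu e^{\kappa h})^{-1}\}$. In particular, (6) holds with $\kappa=eL$ if $eL\delta<1$ and $\mu<e^{-eLh}$.*

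*Proof.* By (6), condition (4) holds for some $\lambda<0$. By (5) and the choice of $A_0$, the function $A_0se^{\kappa\tau(t)}$ is an $s$-supersolution. Add it to $w_0$ and apply Lemma 1 to obtain (7). Condition (A.1) turns (7) into an ISS estimate. ∎

**Remark 2.** The proof amounts to using $e^{-\kappa\tau}V(x)$ as a Razumikhin function. Timer weights are standard [1], and the case $\delta=0$ is the mechanism behind the periodic scalings of [12]. What matters here is that a one-sided mismatch of order $1/L$ is harmless, however large $Lh$ is. □

Any sufficiently good rational approximation can be made one-sided by stretching the period.

**Lemma 3.** *Let $q\ge1$ and $\varepsilon(q)\le\eta\le r_1/2$. Then $h:=(1+2\eta/r_1)/q$ is $(3\eta/r_1)$-resonant, with $b_ih-r_i\ge\eta-\varepsilon(q)$.*

*Proof.* Let $b_i$ be an integer nearest to $qr_i$, so that $r_1/2\le b_i/q\le1$. Then
$$b_ih-r_i=\Big(\frac{b_i}q-r_i\Big)+\frac{2\eta}{r_1}\,\frac{b_i}{q}\in\Big[\eta-\varepsilon(q),\ \frac{3\eta}{r_1}\Big].\qquad∎$$

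**Remark 3.** Theorem 1 does not need exact timing. Suppose that the jump times and the delays, which may now vary in time, differ from their nominal values by at most $\zeta<\min\{h/2,r_1\}$. Suppose also that $3\zeta\le b_ih-r_i\le\delta-3\zeta$. Let $\tau$ be the time since the last jump, with $t_j:=jh$ for $j\le0$. For $t\in[t_j,t_{j+1})$,
$$\tau(t)\le t-r_i(t)-t_{j-b_i}\le\tau(t)+\delta .$$
Hence the inequality in (5) persists. The proof then gives ISS with $h+2\zeta$ in place of $h$ in (6), and with histories of length $1+\zeta$. Lemma 3 with $\eta=\varepsilon(q)+3\zeta$ supplies these margins, for $\delta=3\eta/r_1+3\zeta$. □

### B. Extension to Mixed Schedules

A very accurate resonance produces fast decay, which can pay for a stretch with fewer jumps or none.

**Theorem 2.** *Let $L\ge1$ and $\rho>\Phi(21L/r_1^2)$. There are a periodic schedule of rate less than $\rho$ and a number $\mu\in(0,1)$, depending only on $L$, $\rho$ and the delays, such that $\mathcal W$ is ISS under this schedule whenever (A.1)–(A.3) hold.*

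*Proof.* Put $L':=21L/r_1^2$. By (2) and continuity, there are a finitely supported probability vector $p$ and numbers $\eta_q>\varepsilon(q)$ such that
$$\sum_qp_q\,q<\rho,\qquad \sum_qp_q\,\psi(L'\eta_q)<0 .$$

**Step 1.** To each $q$ in the support we assign a mode of operation and an exponent $\lambda_q$ with
$$3\lambda_q\le\psi(L'\eta_q).\tag{8}$$

If $\eta_q>r_1/2$, which includes the case $q=0$, the mode has no jumps and $\lambda_q:=L$. Since $L'\eta_q\ge10L\ge1$, inequality (8) holds.

Otherwise, the mode uses the period $h_q\ge1/q$ given by Lemma 3 with $\eta=\eta_q$. This period is $\delta$-resonant with $\delta:=3\eta_q/r_1\in(0,3/2]$. Set
$$B:=L\delta,\qquad G:=1+B-\ln(1+1/B),$$
$$\lambda_q:=\begin{cases}G/(\delta+r_1),&G\ge0,\\ G/3,&G<0,\end{cases}\qquad \kappa_q:=\frac{1+B}{\delta}-\lambda_q .$$
Since $G<1+B$, we have $\kappa_q>0$. In both cases $\lambda_q(\delta+r_i)\ge G$ for all $i\ge1$. Consequently
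$$\kappa_q\delta-\lambda_qr_i\le\ln(1+1/B),\qquad \kappa_q+\lambda_q=L(1+1/B),$$
which is the first condition in (4). Also $G\le1+B+\ln B\le2B$, and hence
$$3\lambda_q\le G+\frac3{r_1}G^+\le1+\ln B+\Big(1+\frac6{r_1}\Big)B\le\psi(7B/r_1).$$
Since $7B/r_1=L'\eta_q$, this proves (8).

By (8), $\sum_qp_q\lambda_q<0$, so at least one mode has jumps. Let $\mu$ be the least of the numbers $e^{-\kappa_qh_q}$ over such modes.

**Step 2.** Run mode $q$ for a time $T_q$. Lemmas 1 and 2 applied to $w_0+w_1$, or estimate (3) for a mode without jumps, give
$$\bar V(T_q)\le C_qe^{\lambda_qT_q}\bar V(0)+w_1(T_q).\tag{9}$$
Here $C_q=e^{\kappa_qh_q+2|\lambda_q|}$ or $C_q=1$, respectively, so $C_q$ does not depend on $T_q$.

For large $P$, take $T_q:=h_q\lceil p_qP/h_q\rceil$ in modes with jumps and $T_q:=p_qP$ in the others. Run the modes in succession and repeat the resulting cycle. Its length is at least $P$, and it contains at most $P\sum_qp_q\,q+O(1)$ jumps. Its rate is therefore less than $\rho$ for large $P$. Moreover,
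$$\vartheta:=\prod_qC_qe^{\lambda_qT_q}=\exp\Big(P\sum_qp_q\lambda_q+O(1)\Big)<1$$
for large $P$. Fix such a $P$.

By (9), the value of $\bar V$ after a cycle is at most $\vartheta$ times its value before the cycle, plus a constant multiple of $s$. Iterating, and using (3) inside the last cycle, we obtain $C,c>0$ with
$$\bar V(t)\le Ce^{-ct}\bar V(0)+C\sigma(\|u\|_t).$$
By (A.1), $\mathcal W$ is ISS. ∎

## IV. Lower Bounds for Arbitrary Jumps

In this section we show that no jump law improves on Theorem 2 by more than constants. Throughout,
$$K:=m\,2^{m(m-1)/4},\qquad A:=3mK .$$

### A. A Necessary Condition on the Jump Rate

We consider bounded scalar trajectories with a constant initial history $x_0\ne0$ that satisfy, almost everywhere between jumps,
$$\dot x(t)\ge L\max_{0\le i\le m}|x(t-r_i)|.\tag{10}$$
The preparatory estimates need only the weaker inequality
$$\dot x(t)\ge L\max_{1\le i\le m}|x(t-r_i)|.\tag{11}$$
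Nothing is assumed about the jump values.

The argument studies $\phi:=\ln|x|$, extended by $\ln|x_0|$ to all negative times. Under (10), the slope of $\phi$ is at least exponential in its differences across the delays. Conversely, a short time shift is an integer combination of the delays, so these differences bound the average slope linearly. Comparing the two estimates forces a minimal number of jumps.

We first construct the integer combinations. For $k\ge1$, let $q_k$ minimize $\varepsilon(q)$ over $1\le q\le2^{k+1}K$, and put $q_0:=0$. Then $\varepsilon(q_k)$ is nonincreasing in $k$. The next lemma is a form of Khintchine's quantitative Kronecker theorem; compare [14, Chapter V].

**Lemma 4.** *Let $d\ge2$. For every $k\ge0$ there is $b\in\mathbb Z^m$ such that $s_k:=\sum_ib_ir_i$ satisfies*
$$2^{-k-1}\le s_k\le2^{-k},\qquad |b|_1\le A\,s_k/\varepsilon(q_k).$$

*Proof.* For $k=0$, take $s_0=r_m=1$. Let $k\ge1$.

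Every full-rank lattice in $\mathbb R^m$ has a basis $\xi_1,\dots,\xi_m$ with
$$\prod_l|\xi_l|\le2^{m(m-1)/4}|\det(\xi_1,\dots,\xi_m)|;$$
see [15, Section 1]. Choose such a basis for the dual $\Lambda^*$ of a lattice $\Lambda$. By Hadamard's inequality, the dual basis $\xi_l^*$ of $\Lambda$ satisfies $|\xi_l^*||\xi_l|\le K/m$. Rounding the coefficients in $y=\sum_l\langle\xi_l,y\rangle\xi_l^*$ gives
$$\operatorname{dist}(y,\Lambda)\le K\sup_{0\ne\xi\in\Lambda^*}\frac{\|\langle\xi,y\rangle\|_{\mathbb Z}}{|\xi|}.\tag{12}$$

Since $d\ge2$, we have $\varepsilon(q_k)>0$. Put $\ell:=2^{-k-2}$, $N:=3K\ell/\varepsilon(q_k)$, $y:=(0,\dots,0,3)$, and
$$\Lambda:=\Big\{\Big(\frac{b_1}N,\dots,\frac{b_{m-1}}N,\frac1\ell\sum_{i=1}^mb_ir_i\Big):b\in\mathbb Z^m\Big\}.$$
As $r_m=1$, the dual vectors are
$$\xi=\big(N(a_1-qr_1),\dots,N(a_{m-1}-qr_{m-1}),\,q\ell\big),\qquad a_i,q\in\mathbb Z,$$
and $\langle\xi,y\rangle=3q\ell$. The quotient in (12) is at most $1/K$ in each of three cases:

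- If $q=0$, its numerator vanishes.
- If $1\le|q|\le2^{k+1}K$, then $|\xi|\ge N|q|\varepsilon(q_k)=3K|q|\ell$, and the numerator is at most $3|q|\ell$.
- If $|q|>2^{k+1}K$, then $|\xi|>K/2$, and the numerator is at most $1/2$.

Hence $\operatorname{dist}(y,\Lambda)\le1$. This gives $b$ with $|b_i|\le N$ for $i<m$ and $s_k\in[2\ell,4\ell]$. Finally, $|b_m|\le(m-1)N+4\ell\le mN$, so $|b|_1\le2mN\le As_k/\varepsilon(q_k)$. ∎

**Lemma 5.** *Under (11), $x$ is strictly increasing between jumps for $t\ge0$, and $\phi$ is locally integrable.*

*Proof.* We show by induction on $l\ge0$ that $|x(t)|\ge c\operatorname{dist}(t,Z)^l$ on $[-1,l]$, for some $c>0$ and some nonempty finite set $Z$ depending on $l$. This is clear for $l=0$.

If it holds for $l$, then (11) with $i=m$ gives $\dot x(t)\ge Lc\operatorname{dist}(t,Z+1)^l$ almost everywhere on $[0,l+1]$. On this interval, $x$ is therefore strictly increasing between jumps and has finitely many zeros. Let $Z'$ consist of these zeros, the jump times in $[0,l+1]$, the set $Z+1$, and the points $-1,0,l+1$.

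Take $t\in(0,l+1)\setminus Z'$ and let $y:=\operatorname{dist}(t,Z')$. On $(t-y,t+y)$, the function $x$ increases and has constant sign. Integrate $\dot x$ over the left half of this interval if $x>0$, and over the right half if $x<0$. In both cases $|x(t)|\ge Lc\,y^{l+1}/(l+1)$. On $[-1,0]$ the required bound is immediate. This completes the induction, and local integrability follows because $x$ is bounded. ∎

Next we partition a long time interval $(0,T)$. Put
$$\varrho:=2(J(T)+1)/T,$$
and let $k_0$ be the least nonnegative integer with $2^{k_0}\ge4\varrho$. By Lemma 5, the jumps and zeros of $x$ cut $(0,T)$ into at most $\varrho T$ open intervals. On each of them, $\phi$ is monotone and locally absolutely continuous.

Cut each interval into as many *cells* of length $2^{1-k_0}$ as possible, and assign these cells to class $k_0$. A remainder of positive length is one further cell. It has class $k>k_0$ if its length lies in $[2^{1-k},2^{2-k})$. Let $U_k$ be the union of the cells of class $k$, and let $\pi_k:=|U_k|/T$. Sums over $k$ run over the finitely many nonempty classes.

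There are at most $\varrho T$ remainders. Together with $l\le2^{l-1}$ for integers $l\ge1$, this gives
$$\pi_{k_0}\ge\tfrac12,\qquad \sum_{k>k_0}2^k\pi_k\le4\varrho\le2^{k_0},\qquad \sum_k(k-k_0)\pi_k\le\tfrac12.\tag{13}$$
Finally, define
$$z(t):=\max_{1\le i\le m}\phi(t-r_i)-\phi(t),\qquad Y:=1+\frac2T\int_0^Tz^+ .$$

**Lemma 6.** *Assume (11) and $d\ge2$. For all sufficiently large $T$, we have $\int_0^Tz\ge-T$, and there is a weight $\omega$, with $0<\omega\le1$ almost everywhere on $(0,T)$, such that for each class $k$*
$$\frac1{|U_k|}\int_{U_k}\ln\omega\ge-1,\qquad \frac1T\int_{U_k}|\dot\phi|\,\omega\le\frac{AY}{\varepsilon(q_k)}.\tag{14}$$

*Proof.* Let $z_i(t):=\phi(t-r_i)-\phi(t)$, which vanishes for $t\le0$. Since $\phi$ is bounded above,
$$-\int_0^Tz_i=\int_{T-r_i}^T\phi-r_i\ln|x_0|\le T$$
for large $T$. As $z\ge z_i$, this proves the first claim. Using $|z_i|=2z_i^+-z_i\le2z^+-z_i$, we also obtain
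$$\int_{-\infty}^T|z_i|\le YT,\qquad i=1,\dots,m.\tag{15}$$

By Lemma 4, $s_k$ is a sum of $|b|_1$ terms $\pm r_i$. List the negative terms first, so that no partial sum exceeds $s_k$. Telescoping and (15) give
$$\int_{-\infty}^{T-s_k}|\phi(t+s_k)-\phi(t)|\,dt\le|b|_1YT\le\frac{As_kYT}{\varepsilon(q_k)}.\tag{16}$$

Let $(a,a')$ be a cell of class $k$. Its length is at least $2s_k$. On this cell, define
$$\omega(t):=\min\{t-a,\ a'-t,\ s_k\}/s_k .$$
Then $\int_a^{a'}\ln\omega=-2s_k\ge-(a'-a)$, which gives the first inequality in (14). Since $\phi$ is monotone on the cell, Tonelli's theorem gives
$$\int_a^{a'-s_k}|\phi(t+s_k)-\phi(t)|\,dt=s_k\int_a^{a'}|\dot\phi|\,\omega .$$
Summing over the cells of class $k$ and using (16) gives the second inequality. ∎

**Theorem 3.** *Let $L>0$, and let $x$ be a bounded scalar trajectory with constant nonzero initial history that satisfies (10). Whatever its jump times and jump values,*
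$$\rho(x)\ge\frac1{48K}\,\Phi\Big(\frac L{81mK}\Big).$$

*Proof.* If $d=1$, then $\varepsilon(q)=0$ for some $q$. Giving this $q$ an arbitrarily small positive weight in (2), and the remaining weight to $0$, shows that $\Phi=0$. So assume $d\ge2$, and take $T$ as in Lemma 6.

**Step 1: estimate on each class.** Put $B_k:=L\varepsilon(q_k)$, and let $E_k\ge0$ be the mean of $z^+$ over $U_k$. Then $\sum_k\pi_kE_k=(Y-1)/2$. Dividing (10) by $|x(t)|$ gives $|\dot\phi|\ge Le^{z^+}$ almost everywhere. By (14) and Jensen's inequality,
$$\pi_kB_ke^{E_k-1}\le AY.\tag{17}$$

**Step 2: combining the classes.** The sequence $B_k$ is nonincreasing. Inequality (17) for $k=k_0$, together with $\pi_{k_0}\ge1/2$, therefore gives
$$\sum_k\pi_kB_k\le B_{k_0}\le2eAY.\tag{18}$$
Compare $\pi$ with the probability vector $(2^{k_0-k-1})_{k\ge k_0}$. Gibbs' inequality and (13) give
$$-\sum_k\pi_k\ln\pi_k\le\ln2\sum_k(k-k_0+1)\pi_k\le2\ln2 .$$
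Now take logarithms in (17) and average with the weights $\pi_k$:
$$\frac{Y-1}2+\sum_k\pi_k\ln B_k\le1+\ln A+\ln Y+2\ln2 .$$
Since $\ln Y\le Y/4+2\ln2-1$, it follows that
$$\frac Y4+\sum_k\pi_k\ln B_k\le\ln(16\sqrt e\,A)<\ln(27A).$$
By (18) and $8e<27$, we have $Y/4\ge\sum_k\pi_kB_k/(27A)$. Hence
$$\sum_k\pi_k\,\psi\Big(\frac{L\varepsilon(q_k)}{27A}\Big)<0 .$$
Placing mass $\pi_k$ at $q_k$ is thus admissible in the definition of $\Phi(L/(27A))$, and $27A=81mK$.

**Step 3: the cost.** By (13), $\sum_{k>k_0}\pi_kq_k\le8K\varrho$. If $k_0=0$, then $q_{k_0}=0$. Otherwise, the minimality of $k_0$ gives $2^{k_0}<8\varrho$, and so $q_{k_0}\le16K\varrho$. Therefore
$$\Phi\Big(\frac L{81mK}\Big)\le24K\varrho=48K\,\frac{J(T)+1}T .$$
Taking the lower limit as $T\to\infty$ completes the proof. ∎

### B. Extensions of the Necessary Condition

The first extension shows that the undelayed term in (10) is not the source of the obstruction. It concerns delays that satisfy, for some $\gamma_0\in(0,1]$ and $\nu>1$,
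$$\varepsilon(q)\ge\gamma_0\,q^{-\nu}\quad\text{for all }q\ge1.\tag{19}$$

**Proposition 1.** *Assume (19). There are $c,L_0>0$, depending only on $m,\gamma_0,\nu$, such that for $L\ge L_0$ every bounded scalar trajectory with constant nonzero initial history that satisfies (11) has $\rho(x)\ge cL^{1/\nu}$.*

*Proof.* Condition (19) implies $d\ge2$, so Lemma 6 applies. Put $B:=L\gamma_0(2^{k_0+1}K)^{-\nu}$, so that $L\varepsilon(q_k)\ge B\,2^{-\nu(k-k_0)}$. On $U_k$, let $\tilde\omega:=2^{-(\nu+1)(k-k_0)}\omega\le1$. Inequality (11) gives $|\dot\phi|\ge Le^z$. By (13) and (14),
$$\frac1T\int_0^Te^z\tilde\omega\le\frac{2AY}B,\qquad \frac1T\int_0^T\ln\tilde\omega\ge-(\nu+2).$$
Apply Jensen's inequality to $z^+$, using $e^{z^+}\le1+e^z$. Then apply it to $z$, whose mean is at least $-1$. We obtain
$$e^{(Y-1)/2-\nu-2}\le1+\frac{2AY}B,\qquad e^{-\nu-3}\le\frac{2AY}B .$$
If $B\ge1$, the first inequality bounds $Y$, and the second then bounds $B$. Thus $B$ is always bounded by a constant depending only on $m$ and $\nu$. This means that $2^{k_0}\ge c'L^{1/\nu}$ for some $c'>0$. Since $2^{k_0}\le\max\{1,8\varrho\}$, letting $T\to\infty$ proves the claim. ∎

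**Remark 4.** These bounds also apply to smooth systems. The globally Lipschitz, real-analytic flow
$$\dot x=L\Big(\sqrt{1+\textstyle\sum_{i=0}^m x(t-r_i)^2}-1\Big)+u$$
satisfies (10) when $u\equiv L$. It therefore cannot be made ISS at a rate below the bound of Theorem 3. Likewise, the linear flow $\dot x=\sum_{i=1}^ma_ix(t-r_i)$ with $a_i\ge L$ satisfies (11) along nonnegative trajectories. Proposition 1 thus covers this flow under all impulses $x(t_j)=\mu_jx(t_j^-)$ with $\mu_j\ge0$. □

The second extension treats flows that can read their whole history.

**Proposition 2.** *Let $x$ be a bounded scalar trajectory with constant nonzero initial history $x_0$. If $\dot x(t)\ge L\sup_{[t-1,t]}|x|$ almost everywhere between jumps, then $\rho(x)\ge L/2-1$.*

*Proof.* Let $M(t):=\sup_{[t-1,t]}|x|$. For $t\ge1$, let $N(t)$ be the number of jumps in $(t-1,t]$. This window contains at most $N(t)+1$ flow intervals, and on each of them $x$ increases by at most $2M(t)$. Hence
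$$L\int_{t-1}^tM\le2(N(t)+1)M(t).$$
Since $M\ge|x_0|$ on $[0,1]$, induction over intervals of length $1/2$ shows that $M$ is bounded away from zero on bounded intervals. With $y:=\ln M$, Jensen's inequality gives
$$\ln(L/2)\le\ln(N(t)+1)+y(t)-\int_{t-1}^ty .$$
For $T\ge2$, the integral of the last two terms over $[1,T]$ equals
$$\int_{T-1}^T(t-T+1)\,y(t)\,dt-\int_0^1t\,y(t)\,dt,$$
which is bounded above uniformly in $T$. Also $\int_1^TN\le J(T)$. Averaging over $[1,T]$ and using the concavity of the logarithm, we get
$$\ln(L/2)\le\ln\Big(1+\frac{J(T)}{T-1}\Big)+\frac{C}{T-1}$$
for a constant $C$. Let $T\to\infty$. ∎

**Remark 5.** By Proposition 2, a criterion whose only hypothesis on the flow is $\dot v\le L\bar V+\sigma(|u|)$ cannot certify a rate below $L/2-1$. The locations of the delays must enter.

The lower bounds also show that [5, Theorem 4], as stated, needs a further hypothesis, such as one linking its Razumikhin gain to $\mu$. Consider the flow $\dot x=L\max_i|x(t-r_i)|+u$ with resets of any fixed period $h$. It meets the conditions of that theorem with $V=|x|$, $\gamma_1(s)=s/2$, $\gamma_2(s)=s$, $\lambda_1=2L+1$ and $\mu<e^{-\lambda_1h}$. Yet under (19), Proposition 1 shows that it has unbounded zero-input trajectories when $L$ is large. □

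## V. The Minimal Jump Rate

We now combine the two bounds and evaluate the result.

**Theorem 4.** *For all delays $0<r_1<\dots<r_m=1$ and all $L\ge1$,*
$$\frac1{48K}\,\Phi\Big(\frac L{81mK}\Big)\ \le\ R(L)\ \le\ \Phi\Big(\frac{21L}{r_1^2}\Big),\qquad K=m\,2^{m(m-1)/4}.$$
*For any $\rho$ above the upper bound, a single periodic schedule of resets of rate less than $\rho$ makes the origin ISS for every $f\in\mathfrak F(L)$.*

*Proof.* Under a periodic schedule of resets, trajectories exist for all time, by the method of steps and the linear growth of $f$. The upper bound and the last statement then follow from Theorem 2 with $V=|\cdot|$.

For the lower bound, take the scalar map $f=L\max_i|y_i|+u$, which belongs to $\mathfrak F(L)$. If a jump law makes the origin ISS, then a trajectory with history $1$ and input $0$ is bounded and satisfies (10). Theorem 3 applies to it. ∎

For $d\ge2$, call the delays *badly approximable* if (19) holds with $\nu=d/(d-1)$. By a classical result, this is the case when their rational span is a real number field of degree $d$; see [14, Chapter V].

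**Theorem 5.** *For fixed delays, the following statements hold, with asymptotics taken as $L\to\infty$.*

1. *$R(L)=o(L)$.*
2. *If $d\ge2$ and the delays are badly approximable, there are $c,C>0$ such that*
$$cL^{1-1/d}\le R(L)\le CL^{1-1/d}$$
*for all large $L$. Equally spaced resets achieve the upper bound.*
3. *If $d\ge2$ and the delays are algebraic numbers, then $R(L)=L^{1-1/d+o(1)}$. For $m\ge2$ and almost every $(r_1,\dots,r_{m-1})$, we have $R(L)=L^{1-1/m+o(1)}$.*
4. *If $\liminf_{q\to\infty}\varepsilon(q)^{1/q}=0$, in particular if the delays are commensurate, then $R(L)=0$ for every $L$. Otherwise $R(L)\ge c\ln L$ for some $c>0$ and all large $L$.*

*Proof.* **Statement 1.** Fix $\eta>0$. Rotations of a torus are uniformly recurrent, so the integers $q\ge1$ with $\max_i\|qr_i\|_{\mathbb Z}\le\eta$ have bounded gaps. For large $L$, one of them lies in $[2\eta L,3\eta L]$, and it satisfies $L\varepsilon(q)\le1/2$. Since $\psi(1/2)<0$, we get $\Phi(L)\le3\eta L$. Thus $\Phi(L)=o(L)$, and Theorem 4 applies.

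**Statements 2 and 3.** Put $\nu_0:=d/(d-1)$, and suppose that (19) holds with some $\nu\ge\nu_0$. Then $\varepsilon(q)\ge\gamma_0(1+q)^{-\nu}$ for all $q\ge0$. If $p$ is admissible in (2), the inequality $\psi\ge\ln$ and Jensen's inequality give
$$0>\ln(\gamma_0L)-\nu\ln\Big(1+\sum_qp_q\,q\Big).$$
Hence $\Phi(L)\ge(\gamma_0L)^{1/\nu}-1$. By Theorem 4, $R(L)\ge cL^{1/\nu}$ for large $L$.

For the upper bound, choose from the delays a basis $1,\theta_1,\dots,\theta_{d-1}$ of their rational span. Choose an integer $D\ge1$ such that each $Dr_i$ is an integer combination of this basis. By Dirichlet's theorem, for every $Q>1$ there is an integer $q'\in[1,Q]$ with $\max_l\|q'\theta_l\|_{\mathbb Z}\le Q^{1-\nu_0}$. Then $q:=Dq'$ satisfies
$$q\le DQ,\qquad q\,\varepsilon(q)\le C_1Q^{1-\nu_0}.$$
Together with (19), this forces $q\ge c_1Q^{\chi}$, where $\chi:=(\nu_0-1)/(\nu-1)$. Hence $\varepsilon(q)\le C_2Q^{-(\nu_0-1+\chi)}$.

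Take $Q$ to be a sufficiently large constant multiple of $L^{1/(\nu_0-1+\chi)}$, so that $3eL\varepsilon(q)/r_1\le1/2$. By Lemma 3 with $\eta=\varepsilon(q)$ and Theorem 1, equally spaced resets of rate at most $q$ give ISS. Therefore, for large $L$,
$$cL^{1/\nu}\le R(L)\le CL^{1/(\nu_0-1+\chi)}.\tag{20}$$
For $\nu=\nu_0$, both exponents equal $1-1/d$. This proves statement 2.

Both exponents in (20) tend to $1-1/d$ as $\nu\downarrow\nu_0$. For statement 3 it therefore suffices to verify (19) for every $\nu>\nu_0$.

Schmidt's theorem [16] states that if $1,\theta_1,\dots,\theta_{d-1}$ are real algebraic numbers that are linearly independent over $\mathbb Q$, and $\eta>0$, then $\max_l\|q\theta_l\|_{\mathbb Z}<q^{-1/(d-1)-\eta}$ for only finitely many $q\ge1$. This gives (19) for algebraic delays.

For almost all delays, $d=m$. The set of $(r_1,\dots,r_{m-1})$ with $\varepsilon(q)<q^{-\nu}$ has measure at most $(2q^{1-\nu})^{m-1}$, which is summable in $q$ when $\nu>m/(m-1)$. The Borel–Cantelli lemma, applied for each rational $\nu>m/(m-1)$, completes the proof of statement 3.

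**Statement 4.** If $d=1$, then $\Phi=0$, as noted in the proof of Theorem 3. Suppose that $d\ge2$ and that $H_q:=\ln(1/\varepsilon(q))$ satisfies $H_q/q\to\infty$ along a subsequence. Fix $L\ge1$. Along this subsequence, give $q$ the weight $2\psi(L)/H_q$ and give the remaining weight to $0$. The constraint sum in (2) tends to $-\psi(L)<0$, while the cost tends to zero. Hence $\Phi(L)=0$ for all $L\ge1$. In both cases, Theorem 4 and the monotonicity of $R$ give $R\equiv0$.

If instead the lower limit is positive, then $d\ge2$, and there is $H>0$ with $\varepsilon(q)\ge e^{-Hq}$ for all $q\ge0$. Every admissible $p$ then satisfies $0>\ln L-H\sum_qp_q\,q$. Thus $\Phi(L)\ge(\ln L)/H$, and Theorem 4 finishes the proof. ∎

**Remark 6.** Rare jumps have a price in the ISS gain, with or without delays. A trajectory of rate less than $\rho$ has a flow interval of length at least $1/\rho$. Consider the scalar system in the proof of Theorem 4 with $u\equiv1$. During flow, $\operatorname{sgn}(x)\ln(1+L|x|)$ grows at rate at least $L$, so
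$$\sup_t|x(t)|\ge\big(e^{L/(2\rho)}-1\big)/L .$$
At rates of order $L^{1-1/d}$, the gain is therefore at least $\exp(cL^{1/d})$ for large $L$. The resets in statement 2 have $\kappa h=O(L^{1/d})$, so by (7) their gain is at most $\exp(CL^{1/d})$. By Remark 3, they can also be chosen to tolerate errors of size $c/L$ in the jump times and the delays. □

## VI. Illustrative Examples

The first example concerns synchronization with two incommensurate delays. The second shows how strongly the answer depends on their arithmetic.

**Example 1.** Let $r_1=1/\sqrt2$ and $r_2=1$. If $b$ is the integer nearest to $q/\sqrt2$, then $|2b^2-q^2|\ge1$ and $b+q/\sqrt2\le2q$. Hence $\varepsilon(q)\ge1/(4q^2)$, and by Theorem 5, $R(L)$ has exact order $\sqrt L$.

Consider a plant
$$\dot y=F\big(y(t),y(t-r_1),y(t-1)\big)+u,$$
where $F$ is $L$-Lipschitz with respect to the maximum of the norms of its arguments. A copy $\hat y$ runs without the input and is set equal to $y$ every $h$ time units. Conditions (A.1)–(A.3) hold with $V=|y-\hat y|$, $\mu=0$, and $\mathcal W$ the diagonal. By Theorem 1, the diagonal is ISS whenever $h$ is $\delta$-resonant and $eL\delta<1$. The approximations $5/7$, $29/41$ and $169/239$ of $r_1$ give the following values.

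| Jump rate $1/h$ | $\delta$ (rounded up) | A certified $L$ | Whole-history bound $L/2-1$ |
|---|---|---|---|
| 7 | $7.18\times10^{-3}$ | 50 | 24 |
| 41 | $2.11\times10^{-4}$ | 1,700 | 849 |
| 239 | $6.19\times10^{-6}$ | 59,000 | 29,499 |

The last column is a lower bound on the rate that any criterion of the kind described in Remark 5 must demand.

**Example 2.** With a single delay, $h=1$ is $0$-resonant. One reset per delay interval therefore gives ISS for every $L$. By Theorem 5, alternating long runs of resets with longer idle stretches makes the average rate arbitrarily small.

The average rate can also be made arbitrarily small for some incommensurate delays. Let $n_1:=2$ and $n_{k+1}:=2^{kn_k}$, and take
$$r_1:=\sum_{k\ge1}\frac1{n_k},\qquad r_2:=1 .$$
The binary expansion of $r_1$ is not eventually periodic, so $d=2$, as in Example 1. However, $\varepsilon(n_k)\le2^{1-kn_k}$, and so $R(L)=0$ for every $L$.

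## VII. Conclusion

For systems with finitely many constant delays and growth constant $L\ge1$, we determined the worst-case average jump rate needed for input-to-state stabilization, up to constant factors in the rate and in $L$. In this sense, periodic resets that use no model are as economical as arbitrary jump laws. The rate is governed by rational approximation of the delays, and it has order $L^{1-1/d}$ for badly approximable delays of rank $d\ge2$. The sharp constants remain open, as does the case in which jumps act on only part of the state.
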